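\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The sharp order of the ADMM penalty parameter\\ for $L_1$ over $L_2$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alternating direction method of multipliers (ADMM) for minimizing $\gamma\|\h x\|_1/\|\h x\|_2+\frac12\|A\h x-\h b\|_2^2$ over nonnegative or arbitrary signals. Tao and Zhang proved that bounded iterates converge to a d-stationary point if the penalty parameter $\beta$ exceeds $2L$, where $L=\|A\|^2$. General splitting theory lowers this bound to $L$. First, we prove convergence of the same algorithm as soon as $\beta$ exceeds an absolute multiple of $\min\{L,\sqrt{L\omega},\chi^2\omega\}$. Here $\omega=\sqrt n\,\gamma/\nu^2$, $\nu$ is an explicit signal scale, and $\chi$ is a scale-free condition number of $A$. The starting point is arbitrary, and the only alternative to convergence is that the norms of the iterates tend to infinity. Second, we show that for nonnegative signals this threshold is optimal in all of its parameters, up to an absolute constant. Below it there are instances on which the iterates are bounded and fail to converge from almost every starting point. Third, for each fixed data set without a one-sparse least squares solution, the threshold has exact order $\gamma$ as $\gamma\to0$. The convergence theorem also covers the equality constrained model, with a linear rate.

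\medskip
\noindent\textbf{Keywords} Sparse recovery $\cdot$ fractional programming $\cdot$ ADMM $\cdot$ penalty parameter $\cdot$ d-stationarity
\end{abstract}

A basic task in compressive sensing is to find a sparse vector $\h x\in\X$ with $A\h x\approx\h b$, where $A\in\R^{m\times n}$, $\h b\in\R^m$, and $\X$ is $\R^n_+$ or $\R^n$. The ratio of the $L_1$ and $L_2$ norms is a useful measure of sparsity when the columns of $A$ are coherent \cite{YEX,RWDL}. It leads to the constrained model
\begin{equation}\label{con}
\min\ \gamma\frac{\|\h x\|_1}{\|\h x\|_2}\quad\text{s.t.}\quad \h x\in\mathcal H:=\{\h x\in\X\mid A\h x=\h b\}
\end{equation}
and the unconstrained model
\begin{equation}\label{uncon}
\min_{\h x\in\X}\ F(\h x):=\gamma\frac{\|\h x\|_1}{\|\h x\|_2}+\frac12\|A\h x-\h b\|_2^2 .
\end{equation}
The weight $\gamma>0$ is kept in \eqref{con} only so that both models can be treated together.

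Tao \cite{Tao} computed the proximal operator of the ratio and used it in an ADMM for \eqref{uncon} with $\X=\R^n$, called ADMM$_p$. Tao and Zhang \cite{TZ} developed the nonnegative version ADMM$_p^+$. Let $L=\|A\|^2$. Their global convergence theorem \cite[Section 4.3]{TZ} states that if $A^\top\h b\not\le\h 0$, the penalty parameter satisfies $\beta>2L$, and the iterates are bounded, then the iterates have finite length and converge to a d-stationary point. The later analysis in \cite{TZX} also assumes $\beta>2L$.

This condition is restrictive. For $\X=\R^n$, one iteration moves along the null space of $A$ by at most $\gamma\sqrt n/(\beta\|\h x^k\|_2)$ (Remark~\ref{rem:slow}). The method is therefore slow if $\gamma$ is small and $\beta$ is of order $L$. The experiments in \cite{TZ} use much smaller penalties, such as $\beta=0.025$.

The general theory of nonconvex ADMM does not remove the restriction. The bounds in \cite{LP,HLR} are of order $L$. Themelis and Patrinos \cite{TP} obtained the range $\beta>L$ for a convex smooth term, and showed that their ranges are tight when the nonsmooth term is arbitrary. Other results assume weak convexity \cite{MKLA} or restricted strong convexity \cite{BS}. Zhang and Luo \cite{ZL} treat smooth objectives under polyhedral constraints, but add a smoothing step to the algorithm. Recently, Lin et al.\ \cite{LYCM} proved that a large enough fixed penalty suffices for two nonsmooth blocks. They assume a Lipschitz, uniformly prox-regular regularizer, a level-bounded objective, and a subtransversality condition. The ratio $L_1/L_2$ is discontinuous at the origin, so it is neither Lipschitz nor weakly convex, and $F$ need not be level-bounded.

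In this paper we determine how small $\beta$ may be. Define
\begin{equation}\label{params}
\nu:=\frac{\|\proj_\X(A^\top\h b)\|_2}{L},\qquad
\chi:=\max_{\emptyset\ne\Lambda\subseteq[n]}\|A_\Lambda^\dagger A\|,\qquad
\omega:=\frac{\sqrt n\,\gamma}{\nu^2},
\end{equation}
where $A_\Lambda^\dagger$ is the pseudoinverse of the submatrix with columns in $\Lambda$. For $\X=\R^n_+$, the hypothesis $A^\top\h b\not\le\h 0$ says exactly that $\nu>0$. The number $\chi\ge1$ is a relative of Stewart's condition measure \cite{Stewart}. Both $\nu$ and $\chi$ are unchanged when $(A,\h b)$ is replaced by $(tA,t\h b)$, whereas $L$ is multiplied by $t^2$. Put
\begin{equation}\label{threshold}
\beta_*:=\min\big\{L,\ \sqrt{C_0L\omega},\ C_0\chi^2\omega\big\},\qquad C_0:=10^5 .
\end{equation}
We prove three results.
\begin{enumerate}
\item[(1)] If $\beta>\beta_*$, then from any starting point ADMM$_p^+$ and ADMM$_p$ either converge with finite length to a d-stationary point or satisfy $\|\h x^k\|_2\to\infty$. For the constrained model the same holds when $\beta>C_0\chi^2\omega$, and the convergence is linear (Theorem~\ref{thm:main}).
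\item[(2)] For ADMM$_p^+$, the threshold \eqref{threshold} is optimal up to an absolute constant, simultaneously in $n$, $\gamma$, $L$, $\nu$ and $\chi$ (Theorem~\ref{thm:lower}).
\item[(3)] For every $(A,\h b)$ whose least squares solutions over $\X$ all have at least two nonzero entries, no run converges when $\gamma$ and $\beta/\gamma$ are small (Theorem~\ref{thm:every}). The threshold of each such data set thus has exact order $\gamma$ as $\gamma\to0$.
\end{enumerate}

Section~\ref{sec:pre} fixes the notation and recalls the algorithm. Section~\ref{sec:prox} contains estimates for the proximal operator and an error bound. Convergence is proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:sharp}. Section~\ref{sec:end} concludes.

\section{Preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[n]=\{1,\dots,n\}$, $\h e_i$ for the coordinate vectors, $\h 1$ for the all-ones vector, and $\mathcal N(A)$ for the null space. The indicator function of a set $\mathcal S$ is $\iota_{\mathcal S}$, and $\partial$ is the limiting subdifferential. The polar cone $\X^\circ$ is $\R^n_-$ or $\{\h 0\}$. It satisfies $\partial\iota_\X(\h x)\subseteq\X^\circ$ and $\dist(\h q,\X^\circ)=\|\proj_\X\h q\|$. Let
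\[
h(\h x):=\frac{\|\h x\|_1}{\|\h x\|},\quad h(\h 0):=1,\qquad h_\X:=h+\iota_\X,\qquad f(\h x):=\tfrac12\|A\h x-\h b\|^2 .
\]
Then $1\le h\le\sqrt n$ and $h$ is lower semicontinuous. Hence the mapping
\[
\prox_{\lambda h_\X}(\h q):=\arg\min_{\h x}\big\{\lambda h_\X(\h x)+\tfrac12\|\h x-\h q\|^2\big\}
\]
has nonempty values and a closed graph. A nonzero feasible point $\bar{\h x}$ of \eqref{con} or \eqref{uncon} is \emph{d-stationary} if the directional derivative of the objective at $\bar{\h x}$ along $\h x-\bar{\h x}$ is nonnegative for every feasible $\h x$.

We assume throughout that $\nu>0$, that is, $A^\top\h b\notin\X^\circ$. For \eqref{con} we also assume $\mathcal H\neq\emptyset$, in which case $\nu>0$ just means $\h b\ne\h 0$. Set
\[
\lambda:=\frac\gamma\beta,\qquad \rho:=\frac\omega\beta=\frac{\lambda\sqrt n}{\nu^2},\qquad Q:=\frac{A^\top A}{\beta},\qquad
\varphi:=\begin{cases}f/\beta&\text{for \eqref{uncon}},\\ \iota_{\{\h y\mid A\h y=\h b\}}&\text{for \eqref{con}}.\end{cases}
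\]
Given $(\h y^0,\h u^0)$, ADMM generates $\h w^k=(\h x^k,\h y^k,\h u^k)$ by
\begin{equation}\label{admm}
\left\{\begin{aligned}
\h x^{k+1}&\in\prox_{\lambda h_\X}(\h y^k-\h u^k),\\
\h y^{k+1}&=\arg\min_{\h y}\big\{\varphi(\h y)+\tfrac12\|\h y-\h x^{k+1}-\h u^k\|^2\big\},\\
\h u^{k+1}&=\h u^k+\h x^{k+1}-\h y^{k+1}.
\end{aligned}\right.
\end{equation}
For \eqref{uncon} this is ADMM$_p^+$ or ADMM$_p$, with multiplier $\h z^k=\beta\h u^k$. For \eqref{con} the second step is a projection. Any proximal point may be chosen in the first step.

For $k\ge1$ define
\[
\h d^k:=\h y^k-\h y^{k-1},\qquad \h r^k:=\h x^k-\h y^k=\h u^k-\h u^{k-1},\qquad \h v^k:=-\h u^k-\h d^k,
\]
\[
E_k:=\|\h d^k\|^2+\|\h r^k\|^2,\qquad S_k:=E_k+E_{k+1}.
\]
It follows from \eqref{admm} that for $k\ge1$
\begin{equation}\label{opt}
\h x^k\in\prox_{\lambda h_\X}(\h x^k+\h v^k),\qquad \h u^k\in\partial\varphi(\h y^k),
\end{equation}
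\begin{equation}\label{dx}
\h x^{k+1}-\h x^k=\h d^{k+1}+\h r^{k+1}-\h r^k,\qquad \|\h x^{k+1}-\h x^k\|^2\le3S_k .
\end{equation}
The second relation in \eqref{opt} gives, for $k\ge2$,
\begin{equation}\label{lin}
\h r^k=Q\h d^k\ \text{ for \eqref{uncon}},\qquad\qquad \h d^k\in\mathcal N(A),\ \ \h r^k\perp\mathcal N(A)\ \text{ for \eqref{con}}.
\end{equation}

We use the Kurdyka--\L ojasiewicz (KL) inequality in the following form. If $\bar{\h x}\ne\h 0$ and $\h 0\in\partial(F+\iota_\X)(\bar{\h x})$, there are $\vartheta\in[\frac12,1)$ and $C>0$ such that
\begin{equation}\label{KL}
\max\{F(\h x)-F(\bar{\h x}),0\}^{\vartheta}\le C\dist\big(\h 0,\partial(F+\iota_\X)(\h x)\big)\quad\text{for all $\h x\in\X$ near $\bar{\h x}$.}
\end{equation}
This is \cite[Theorem 3.1]{BDL}, applied on a closed ball around $\bar{\h x}$ that avoids the origin, where $F$ is continuous and semialgebraic.

\section{Proximal estimates and an error bound}\label{sec:prox}

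\subsection{Proximal operator}

The first lemma shows that the proximal operator is uniformly close to $\proj_\X$. The sign property used in its proof, and assertion (ii), appear in \cite{TZ}.

\begin{lemma}\label{lem:prox}
Let $\h x\in\prox_{\lambda h_\X}(\h q)$ and $\h v=\h q-\h x$.
\begin{itemize}
\item[(i)] $\dist(\h v,\partial\iota_\X(\h x))=\|\h x-\proj_\X\h q\|\le\sqrt{2\rho}\,\nu$.
\item[(ii)] If $\h x=\h 0$, then $\h q\in\X^\circ$.
\item[(iii)] If $\h x\neq\h 0$, then $\lambda h'(\h x;\h p-\h x)\ge\ip{\h v}{\h p-\h x}$ for all $\h p\in\X$, and
\[
\h v\in\frac{\lambda}{\|\h x\|}\,\partial\|\cdot\|_1(\h x)-\frac{\lambda\|\h x\|_1}{\|\h x\|^3}\h x+\partial\iota_\X(\h x).
\]
In particular $\ip{\h v}{\h x}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\h p=\proj_\X\h q$. The projection inequality and the optimality of $\h x$ give
\[
\|\h x-\h p\|^2\le\|\h x-\h q\|^2-\|\h p-\h q\|^2\le2\lambda\big(h(\h p)-h(\h x)\big)\le2\lambda\sqrt n=2\rho\nu^2 .
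\]
The equality in (i) is clear for $\X=\R^n$. For $\X=\R^n_+$ it follows coordinatewise once we know that $q_i\ge0$ on $\supp\h x$.

Suppose that $x_i>0>q_i$. Let $x_j=t$ be a smallest positive entry of $\h x$, with $j=i$ if possible. Then $q_j\le q_i<0$, since otherwise exchanging $x_i$ and $x_j$ would lower the proximal objective. Replacing $x_j$ by $0$ thus strictly reduces the distance to $\h q$. This replacement does not increase $h$. Indeed, this is clear if $\h x$ is one-sparse. Otherwise it is equivalent to $t(\|\h x\|^2+\|\h x\|_1^2)\le2\|\h x\|_1\|\h x\|^2$, which holds because $t\le\|\h x\|_1$ and $t\|\h x\|_1\le\|\h x\|^2$. This contradicts the optimality of $\h x$.

(ii) If $\h q\notin\X^\circ$, some $q_i\h e_i$ is a nonzero point of $\X$. It is closer to $\h q$ than $\h 0$ is, and has the same value of $h$.

(iii) The inequality is the first-order optimality condition. At $\h x$, the function $h$ has the same directional derivatives as the convex function $\h p\mapsto\|\h p\|_1/\|\h x\|-\|\h x\|_1\ip{\h x}{\h p}/\|\h x\|^3$. This gives the inclusion, and the last assertion follows by taking the inner product with $\h x$.
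\end{proof}

We truncate this convex model near the origin. With $\mu(\h x):=\max\{\|\h x\|,\nu/2\}$, let
\[
\tau(\h x):=\frac{\lambda}{\mu(\h x)},\qquad \bm\eta(\h x):=\frac{\lambda\|\h x\|_1}{\mu(\h x)^3}\h x,\qquad
\ell_{\h x}(\h p):=\tau(\h x)\|\h p\|_1-\ip{\bm\eta(\h x)}{\h p}.
\]

\begin{lemma}\label{lem:model}
For all $\h x,\h x'\in\R^n$,
\[
\sqrt n\,\tau(\h x)+\|\bm\eta(\h x)\|\le4\rho\nu,\qquad
\sqrt n\,|\tau(\h x')-\tau(\h x)|+\|\bm\eta(\h x')-\bm\eta(\h x)\|\le12\rho\|\h x'-\h x\| .
\]
The right-hand sides are therefore Lipschitz constants of $\ell_{\h x}$ and $\ell_{\h x'}-\ell_{\h x}$, respectively.
\end{lemma}

\begin{proof}
Each term in the first inequality is at most $2\lambda\sqrt n/\nu=2\rho\nu$. The function $\sqrt n\,\tau$ is $4\rho$-Lipschitz. The map $\bm\eta$ is locally Lipschitz. With $\bm\sigma=\sign(\h x)$ and $\Pi=\h x\h x^\top/\|\h x\|^2$, its Jacobian at almost every $\h x$ is
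\[
\frac{\lambda}{(\nu/2)^{3}}\big(\|\h x\|_1I+\h x\bm\sigma^\top\big)\quad\text{or}\quad
\frac{\lambda}{\|\h x\|^{3}}\big(\|\h x\|_1(I-2\Pi)+\h x\bm\sigma^\top(I-\Pi)\big),
\]
according as $\|\h x\|<\nu/2$ or $\|\h x\|>\nu/2$. Both matrices have norm at most $2\lambda\sqrt n/(\nu/2)^2=8\rho$.
\end{proof}

\subsection{An error bound that is uniform in the penalty}

The next lemma is a variant of the global dual error bound of Zhang and Luo \cite{ZL}. Like them, we follow a path of solutions through its active sets. We need a version without strong convexity, whose constant does not depend on $\beta$.

\begin{lemma}\label{lem:eb}
Let $\psi=\tau\|\cdot\|_1+\ip{\h c}{\cdot}+\iota_\X$ with $\tau\ge0$ and $\h c\in\R^n$. If $-\h u\in\partial\psi(\h x)$ and $\h u\in\partial\varphi(\h y)$, then $\psi+\varphi$ has a minimizer $\h p$ with $\|\h p-\h x\|\le\chi\|\h x-\h y\|$.
\end{lemma}

\begin{proof}
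Let $\h r=\h x-\h y$. For $\epsilon,\kappa>0$ and $t\in[0,1]$, let $\h p(t)$ be the unique minimizer of
\[
\psi(\h p)+\ip{\h u}{\h p}+\frac1{2\epsilon}\|A(\h p-\h x+t\h r)\|^2+\frac\kappa2\|\h p-\h x\|^2 .
\]
Then $\h p(0)=\h x$, and $\h p(\cdot)$ is continuous by strong convexity. If $\h p(t)$ has sign vector $\bm\sigma$ and support $\Lambda\neq\emptyset$, then
\[
(A_\Lambda^\top A_\Lambda+\epsilon\kappa I)\,\h p(t)_\Lambda=\h c_{\bm\sigma}-tA_\Lambda^\top A\h r,
\]
where $\h c_{\bm\sigma}$ does not depend on $t$. Thus $\h p(\cdot)$ is a continuous selection from finitely many affine functions, and so it is piecewise affine. By the singular value decomposition of $A_\Lambda$, its nonzero slopes have norm
\[
\|(A_\Lambda^\top A_\Lambda+\epsilon\kappa I)^{-1}A_\Lambda^\top A\h r\|\le\|A_\Lambda^\dagger A\h r\|\le\chi\|\h r\| .
\]
Hence $\|\h p(1)-\h x\|\le\chi\|\h r\|$ for all $\epsilon$ and $\kappa$.

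For \eqref{uncon}, take $\epsilon=\beta$. Then $\h p(1)$ minimizes $\psi+\varphi+\frac\kappa2\|\cdot-\h x\|^2$, and any accumulation point as $\kappa\to0$ has the required properties.

For \eqref{con}, let $\epsilon=\kappa\to0$. Here $A\h y=\h b$, and $\psi+\ip{\h u}{\cdot}$ is bounded below by its value at $\h x$. Comparison with the points of $\mathcal H$ shows that any accumulation point of $\h p(1)$ lies in $\mathcal H$ and minimizes $\psi+\ip{\h u}{\cdot}$ there. Finally, $\ip{\h u}{\cdot}$ is constant on $\mathcal H$ because $\h u\perp\mathcal N(A)$.
\end{proof}

\section{Global convergence}\label{sec:conv}

In this section $\beta>\beta_*$ for \eqref{uncon}, and $\beta>C_0\chi^2\omega$ for \eqref{con}. At least one of the following cases occurs, and we fix one.
\begin{itemize}
\item[] \emph{Case 1.} The model is \eqref{uncon} and $\beta>L$.
\item[] \emph{Case 2.} The model is \eqref{uncon}, $\beta\le L$, and $\rho L/\beta<10^{-5}$.
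\item[] \emph{Case 3.} The model is \eqref{con}, or it is \eqref{uncon} with $\beta\le L$; and $\rho\chi^2<10^{-5}$.
\end{itemize}
Case 1 is the range of \cite{TP} and is included for completeness. In Cases 2 and 3 we have $\rho<10^{-5}$.

\subsection{Iterates near the origin}

The iterates may pass near the origin, where the curvature of $h$ is unbounded. We show that the residual $E_k$ is then large. As a result, the error made by using the truncated model is small relative to the residual at every iteration.

\begin{lemma}\label{lem:origin}
In Cases 2 and 3, for each $k\ge1$ there is a vector $\bm\xi^k$ with
\[
\h v^k-\bm\xi^k\in\partial(\ell_{\h x^k}+\iota_\X)(\h x^k),\qquad \|\bm\xi^k\|^2\le20\rho E_k .
\]
If $E_k<\nu^2/9$, then $\|\h x^k\|\ge\nu/2$ and $\bm\xi^k=\h 0$.
\end{lemma}

\begin{proof}
If $\|\h x^k\|\ge\nu/2$, we take $\bm\xi^k=\h 0$ by \eqref{opt} and Lemma~\ref{lem:prox}(iii). Let $\|\h x^k\|<\nu/2$. For \eqref{uncon}, the relation $\beta\h u^k=A^\top(A\h y^k-\h b)$ reads
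\[
A^\top\h b=A^\top A\h y^k+\beta(\h d^k+\h v^k).
\]
We take the distance to $\X^\circ$, divide by $L\ge\beta$, and use Lemma~\ref{lem:prox}(i). This gives
\[
\nu\le\|\h y^k\|+\|\h d^k\|+\sqrt{2\rho}\,\nu\le\frac\nu2+\|\h r^k\|+\|\h d^k\|+\sqrt{2\rho}\,\nu .
\]
The same bound holds for \eqref{con}, where $A^\top\h b=A^\top A\h y^k$. Hence $E_k\ge\frac12(\frac12-\sqrt{2\rho})^2\nu^2\ge\nu^2/9$.

Define $\bm\xi^k$ by subtracting from $\h v^k$ its nearest point in $\partial\iota_\X(\h x^k)$ and any element of $\partial\ell_{\h x^k}(\h x^k)$. By Lemmas~\ref{lem:prox}(i) and \ref{lem:model},
\[
\|\bm\xi^k\|^2\le(\sqrt{2\rho}+4\rho)^2\nu^2\le2.1\rho\nu^2\le20\rho E_k . \qedhere
\]
\end{proof}

\subsection{The merit function}

The scaled augmented Lagrangian is
\[
\LL_k:=\lambda h(\h x^k)+\varphi(\h y^k)+\ip{\h u^k}{\h r^k}+\tfrac12\|\h r^k\|^2 .
\]
For \eqref{uncon}, expanding the quadratic $\varphi$ at $\h y^k$ gives
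\begin{equation}\label{LF}
\LL_k=F(\h x^k)/\beta+\tfrac12\ip{\h r^k}{(I-Q)\h r^k}.
\end{equation}
In Cases 2 and 3 we also set
\[
\h a^k:=\h d^k+\bm\xi^k,\qquad V_k:=\|\h a^k\|^2+\|\h r^k\|^2,\qquad \psi_k:=\ell_{\h x^k}+\ip{\h a^k}{\cdot}+\iota_\X .
\]
Lemma~\ref{lem:origin} says that $-\h u^k\in\partial\psi_k(\h x^k)$. Together with \eqref{opt}, this yields
\begin{equation}\label{dual}
D_k:=\psi_k(\h x^k)+\varphi(\h y^k)+\ip{\h u^k}{\h r^k}=\min_{\h x,\h y}\big\{\psi_k(\h x)+\varphi(\h y)+\ip{\h u^k}{\h x-\h y}\big\}.
\end{equation}
By Lemma~\ref{lem:eb}, $\psi_k+\varphi$ has a minimizer $\h p^k$ with $\|\h p^k-\h x^k\|\le\chi\|\h r^k\|$. The duality gap
\[
G_k:=(\psi_k+\varphi)(\h p^k)-D_k
\]
is nonnegative by \eqref{dual}, and
\begin{equation}\label{LG}
\LL_k+G_k=\lambda h(\h x^k)+\varphi(\h p^k)+\psi_k(\h p^k)-\psi_k(\h x^k)+\tfrac12\|\h r^k\|^2 .
\end{equation}
The use of a duality gap in a potential function comes from \cite{HL,ZL}. Estimates of successive differences, such as the one for $V_k$ below, go back to \cite{HY} for convex problems and are used in \cite{Hong} for nonconvex ones.

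\begin{lemma}\label{lem:three}
Let $k\ge2$. In all cases,
\begin{equation}\label{estL}
\LL_{k+1}-\LL_k\le-\tfrac12\|\h d^{k+1}\|^2-\tfrac12\ip{\h d^{k+1}}{\h r^{k+1}}+\|\h r^{k+1}\|^2 .
\end{equation}
In Cases 2 and 3,
\begin{align}
V_{k+1}-V_k&\le-\tfrac12\|\h a^{k+1}-\h a^k\|^2-2\ip{\h d^{k+1}}{\h r^{k+1}}+152\rho S_k,\label{estV}\\
G_{k+1}-G_k&\le-\|\h r^{k+1}\|^2+\chi\sqrt{6S_k}\,\|\h a^{k+1}-\h a^k\|+51\rho\chi S_k.\label{estG}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $k$, mark the index $k+1$ by a prime, and write $\Delta\h x=\h x'-\h x$, and similarly for the other vectors.

The $\h x$-step does not increase the augmented Lagrangian. The $\h y$-step minimizes a quadratic over an affine set containing $\h y$, and by \eqref{lin} it lowers the value by $\frac12\|\h d'\|^2+\frac12\ip{\h d'}{\h r'}$. The multiplier step adds $\|\h r'\|^2$. This proves \eqref{estL}.

Next, the inclusions $-\h u\in\partial\psi_k(\h x)$ and $-\h u'\in\partial\psi_{k+1}(\h x')$ give
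\[
\ell_{\h x}(\h x')-\ell_{\h x}(\h x)\ge-\ip{\h u+\h a}{\Delta\h x},\qquad
\ell_{\h x'}(\h x)-\ell_{\h x'}(\h x')\ge\ip{\h u'+\h a'}{\Delta\h x}.
\]
Adding them and using Lemma~\ref{lem:model} and \eqref{dx}, we obtain
\[
\ip{\h r'+\Delta\h a}{\h d'+\Delta\h r}\le12\rho\|\Delta\h x\|^2\le36\rho S_k .
\]
Twice the left-hand side equals
\[
V_{k+1}-V_k+\|\Delta\h a\|^2+\|\Delta\h r\|^2+2\ip{\h d'}{\h r'}+2\ip{\Delta\h d}{\Delta\h r}-2\ip{\Delta\h a}{\bm\xi'}+2\ip{\Delta\bm\xi}{\Delta\h r}.
\]
By \eqref{lin}, $\ip{\Delta\h d}{\Delta\h r}\ge0$. The sum of the last two terms is at least
\[
-\tfrac12\|\Delta\h a\|^2-2\|\bm\xi'\|^2-\|\Delta\h r\|^2-\|\Delta\bm\xi\|^2,
\]
and $2\|\bm\xi'\|^2+\|\Delta\bm\xi\|^2\le80\rho S_k$ by Lemma~\ref{lem:origin}. This proves \eqref{estV}.

Finally, $\psi_{k+1}=\psi_k+\theta$, where $\theta=\ell_{\h x'}-\ell_{\h x}+\ip{\Delta\h a}{\cdot}$ has Lipschitz constant $\|\Delta\h a\|+12\rho\sqrt{3S_k}$. We have
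\begin{align*}
(\psi_{k+1}+\varphi)(\h p')&\le(\psi_k+\varphi)(\h p)+\theta(\h p),\\
D_{k+1}&=\theta(\h x')+\psi_k(\h x')+\varphi(\h y')+\ip{\h u}{\h r'}+\|\h r'\|^2\ge\theta(\h x')+D_k+\|\h r'\|^2,
\end{align*}
where the last step uses \eqref{dual}. Hence $G_{k+1}-G_k\le-\|\h r'\|^2+\theta(\h p)-\theta(\h x')$. Since
\[
\|\h p-\h x'\|\le(\chi+1)\|\h r\|+\|\h d'\|+\|\h r'\|\le\chi\sqrt{6S_k}
\]
and $12\sqrt{18}<51$, we get \eqref{estG}.
\end{proof}

Define the merit function
\begin{equation}\label{merit}
\Phi_k:=\begin{cases}
\LL_k+\frac18(1-L/\beta)E_k&\text{in Case 1},\\[2pt]
\LL_k+(L/\beta)V_k+\frac14E_k&\text{in Case 2},\\[2pt]
\LL_k+\frac32G_k+54\chi^2V_k+\frac14E_k&\text{in Case 3}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:descent}
The sequence $\{\Phi_k\}$ is bounded below, and there is $c_1>0$ such that $\Phi_{k+1}\le\Phi_k-c_1S_k$ for all $k\ge2$. Consequently $\Phi_k$ decreases to a finite limit $\Phi_\infty$, and $\sum_kE_k<\infty$.
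\end{lemma}

\begin{proof}
\emph{Case 1.} By \eqref{lin}, the right-hand side of \eqref{estL} equals
\[
-\tfrac12\ip{\h d^{k+1}}{(I-Q)(I+2Q)\h d^{k+1}}\le-\tfrac12(1-L/\beta)\|\h d^{k+1}\|^2\le-\tfrac14(1-L/\beta)E_{k+1}.
\]
So $c_1=\frac18(1-L/\beta)$ works, and $\Phi_k\ge0$ by \eqref{LF}.

\emph{Case 2.} By \eqref{lin}, $(L/\beta)\ip{\h d^{k+1}}{\h r^{k+1}}\ge\|\h r^{k+1}\|^2$. Then \eqref{estL} and \eqref{estV} give
\[
\Phi_{k+1}-\Phi_k\le-\tfrac12E_{k+1}+\tfrac14(E_{k+1}-E_k)+152\frac{\rho L}{\beta}S_k\le-\tfrac15S_k .
\]
Again $\Phi_k\ge0$ by \eqref{LF}.

\emph{Case 3.} Put $t=\chi\|\h a^{k+1}-\h a^k\|$. We combine \eqref{estL}--\eqref{estG} and use $\ip{\h d^{k+1}}{\h r^{k+1}}\ge0$ and $\chi\ge1$:
\[
\Phi_{k+1}-\Phi_k\le-\tfrac14S_k+\big(\tfrac32\sqrt{6S_k}\,t-27t^2\big)+8285\rho\chi^2S_k .
\]
The term in parentheses is at most $S_k/8$, and $8285\rho\chi^2<1/12$. So $c_1=1/24$ works. By \eqref{LG} and Lemma~\ref{lem:model},
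\[
\LL_k+G_k\ge-(4\rho\nu+\|\h a^k\|)\chi\|\h r^k\|\ge-4\rho^2\nu^2-2\chi^2V_k .
\]
Since $G_k\ge0$, it follows that $\Phi_k\ge-4\rho^2\nu^2$.
\end{proof}

\subsection{Convergence of the whole sequence}

We now bound $\Phi_k-\Phi_\infty$ by the residual near an accumulation point. For \eqref{con} with $\X=\R^n$, the objective is known to have KL exponent $\frac12$ \cite{ZYP}. We use a direct argument that covers both choices of $\X$.

\begin{lemma}\label{lem:local}
Let $\bar{\h x}$ be an accumulation point of $\{\h x^k\}$. Then $\bar{\h x}\ne\h 0$, and there are $\vartheta\in[\frac12,1)$, $c_2>0$, $\varepsilon>0$ and $k_0\ge2$ such that
\begin{equation}\label{localineq}
(\Phi_k-\Phi_\infty)^\vartheta\le c_2\sqrt{E_k}\qquad\text{whenever }k\ge k_0\text{ and }\|\h x^k-\bar{\h x}\|<\varepsilon .
\end{equation}
For \eqref{con} one can take $\vartheta=\frac12$.
\end{lemma}

\begin{proof}
We know that $E_k\to0$. In Cases 2 and 3, Lemma~\ref{lem:origin} therefore gives $\|\h x^k\|\ge\nu/2$, $\h a^k=\h d^k$ and $V_k=E_k$ for large $k$. The constants implied by $O(\cdot)$ below are independent of $k$.

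\emph{The unconstrained model.} Passing to the limit in \eqref{opt} along a subsequence gives $\bar{\h x}\in\prox_{\lambda h_\X}(\bar{\h x}-\nabla\varphi(\bar{\h x}))$. Hence $\h 0\in\partial(F+\iota_\X)(\bar{\h x})$. Also $\bar{\h x}\neq\h 0$, by Lemma~\ref{lem:prox}(ii) and $\nu>0$.

In Case 3 we have $0\le G_k\le(\psi_k+\varphi)(\h x^k)-D_k=\frac12\ip{\h r^k}{Q\h r^k}$. So in every case \eqref{LF} gives $\Phi_k=F(\h x^k)/\beta+O(E_k)$, and $\Phi_\infty=F(\bar{\h x})/\beta$. By \eqref{opt} and Fermat's rule,
\[
\beta(Q\h r^k-\h d^k)=\beta\h v^k+\nabla f(\h x^k)\in\partial(F+\iota_\X)(\h x^k).
\]
Now \eqref{localineq} follows from \eqref{KL}, since $E_k^\vartheta\le\sqrt{E_k}$ for large $k$.

\emph{The constrained model.} Here $\bar{\h x}\in\mathcal H$, so $\|\bar{\h x}\|\ge\nu$. Let $\varepsilon$ be small, $k$ large, and $\|\h x^k-\bar{\h x}\|<\varepsilon$. Then both $\h x^k$ and $\h p^k$ have the signs of $\bar{\h x}$ on $\supp\bar{\h x}$.

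The function $\psi_k+\ip{\h u^k}{\cdot}$ is a sum of positively homogeneous functions of single coordinates, and it is minimized at $\h x^k$. Each $\bar x_i$ is a nonnegative multiple of $x_i^k$, so it is minimized at $\bar{\h x}$ too. Thus $(\bar{\h x},\bar{\h x})$ attains the minimum in \eqref{dual}, and $G_k=0$.

Taylor's formula for $1/\|\cdot\|$ and the Lipschitz continuity of $\|\cdot\|_1$ give
\[
\lambda h(\h p)-\lambda h(\h x)=\ell_{\h x}(\h p)-\ell_{\h x}(\h x)+O(\|\h p-\h x\|^2)\qquad\text{for $\h x,\h p$ near $\bar{\h x}$}.
\]
By \eqref{LG}, we get $\Phi_k=\lambda h(\h p^k)+O(E_k)$, and so $\Phi_\infty=\lambda h(\bar{\h x})$. It remains to show that $h(\h p^k)\le h(\bar{\h x})$.

Let $\bm\sigma=\sign(\h p^k)$ and put
\[
W_{\bm\sigma}=\{\h p\in\mathcal N(A)\mid\supp\h p\subseteq\supp\bm\sigma\},\qquad \bm\zeta_{\bm\sigma}=\tau(\bar{\h x})\bm\sigma-\bm\eta(\bar{\h x}).
\]
The optimality of $\h p^k$ shows that $\tau(\h x^k)\bm\sigma-\bm\eta(\h x^k)+\h d^k$ is orthogonal to $W_{\bm\sigma}$. So the projection of $\bm\zeta_{\bm\sigma}$ onto $W_{\bm\sigma}$ has norm at most $12\rho\varepsilon+\|\h d^k\|$. There are finitely many sign vectors, hence this projection is zero if $\varepsilon$ is small and $k$ is large. Since $\h p^k-\bar{\h x}\in W_{\bm\sigma}$ and $\ip{\bm\zeta_{\bm\sigma}}{\bar{\h x}}=0$, we obtain $\ip{\bm\zeta_{\bm\sigma}}{\h p^k}=0$. This means that
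\[
\|\h p^k\|_1=h(\bar{\h x})\frac{\ip{\bar{\h x}}{\h p^k}}{\|\bar{\h x}\|}\le h(\bar{\h x})\|\h p^k\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\X=\R^n_+$ or $\R^n$, and let $A^\top\h b\notin\X^\circ$. Suppose that $\beta>\beta_*$ for the model \eqref{uncon}, or that $\mathcal H\ne\emptyset$ and $\beta>C_0\chi^2\omega$ for the model \eqref{con}. Let $\{\h w^k\}$ be generated by \eqref{admm} from any starting point. Then $\sum_k\|\h w^{k+1}-\h w^k\|^2<\infty$, and exactly one of the following holds.
\begin{itemize}
\item[(a)] $\sum_k\|\h w^{k+1}-\h w^k\|<\infty$, and $\h x^k$ and $\h y^k$ converge to the same nonzero d-stationary point. For \eqref{con}, $\{\h w^k\}$ converges R-linearly.
\item[(b)] $\|\h x^k\|\to\infty$, and every accumulation point of $\h x^k/\|\h x^k\|$ lies in $\mathcal N(A)\cap\X$.
\end{itemize}
In particular, (a) holds if $\{\h x^k\}$ has a bounded subsequence or if $\mathcal N(A)\cap\X=\{\h 0\}$.
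\end{theorem}

\begin{proof}
Square summability follows from Lemma~\ref{lem:descent} and \eqref{dx}. The sequence $\{A\h x^k\}$ is bounded. For \eqref{uncon} this follows from \eqref{LF} and $\LL_k\le\Phi_k\le\Phi_2$, and for \eqref{con} from $A\h x^k=\h b+A\h r^k$. So (b) holds if $\|\h x^k\|\to\infty$.

Otherwise there is an accumulation point $\bar{\h x}$, and we argue as in \cite{ABS}. Let $\Psi_k=\Phi_k-\Phi_\infty$ and $c_3=(1-\vartheta)c_1/c_2$. For every $k$ covered by \eqref{localineq},
\begin{equation}\label{length}
\Psi_k^{1-\vartheta}-\Psi_{k+1}^{1-\vartheta}\ge c_3\sqrt{S_k}.
\end{equation}
Indeed, if $\Psi_k=0$ then $\Psi_{k+1}=S_k=0$. If $\Psi_k>0$, concavity bounds the left-hand side below by $(1-\vartheta)c_1S_k/\Psi_k^{\vartheta}\ge c_3S_k/\sqrt{E_k}$.

Choose $k_1\ge k_0$ with $\|\h x^{k_1}-\bar{\h x}\|+\sqrt3\,\Psi_{k_1}^{1-\vartheta}/c_3<\varepsilon$. By \eqref{dx}, \eqref{length} and induction, $\|\h x^k-\bar{\h x}\|<\varepsilon$ for all $k\ge k_1$. Therefore
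\[
\sum_{j\ge k}\sqrt{S_j}\le\Psi_k^{1-\vartheta}/c_3\qquad(k\ge k_1).
\]
Thus $\{\h w^k\}$ has finite length and converges to a point $(\bar{\h x},\bar{\h x},\bar{\h u})$. By \eqref{opt}, $\bar{\h u}\in\partial\varphi(\bar{\h x})$ and $\bar{\h x}\in\prox_{\lambda h_\X}(\bar{\h x}-\bar{\h u})$. Lemma~\ref{lem:prox}(iii) gives
\[
\lambda h'(\bar{\h x};\h x-\bar{\h x})+\ip{\bar{\h u}}{\h x-\bar{\h x}}\ge0\qquad\forall\,\h x\in\X .
\]
This is d-stationarity, because $\beta\bar{\h u}=\nabla f(\bar{\h x})$ for \eqref{uncon} and $\bar{\h u}\perp\mathcal N(A)$ for \eqref{con}.

If $\vartheta=\frac12$, then $\Psi_k-\Psi_{k+1}\ge c_1E_k\ge(c_1/c_2^2)\Psi_k$ for $k\ge k_1$. So $\Psi_k$, and with it the tail sum above, decays geometrically.
\end{proof}

\begin{example}
Alternative (b) cannot be deleted from Theorem~\ref{thm:main}. Consider \eqref{con} with $\X=\R^3_+$ and the equations $x_2=1$, $x_1-10x_3=2$. Then $\mathcal H=\{(2+10t,1,t)\mid t\ge0\}$. The derivative of $h$ along this ray has the sign of $-5-83t$, so there is no d-stationary point.
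\end{example}

\begin{remark}\label{rem:slow}
Let $\X=\R^n$ and $\h x^k\ne\h 0$. By Lemma~\ref{lem:prox}(iii), $\|\h x^k\|\h v^k/\lambda$ is the projection of a subgradient of $\|\cdot\|_1$ onto the orthogonal complement of $\h x^k$. Since $\h u^k\perp\mathcal N(A)$, the component of $\h d^k=-\h u^k-\h v^k$ in $\mathcal N(A)$ has norm at most $\gamma\sqrt n/(\beta\|\h x^k\|)$. Under the condition $\beta>L$, the factor $\gamma/\beta$ vanishes as $\gamma\to0$. Theorem~\ref{thm:main} allows it to stay constant.
\end{remark}

\section{Sharpness of the threshold}\label{sec:sharp}

This section concerns the model \eqref{uncon}. We call $\h x\in\X$ a \emph{fixed point} if $\h x\in\prox_{\lambda h_\X}(\h x-\nabla\varphi(\h x))$, or equivalently
\begin{equation}\label{FP}
\gamma h(\h x)\le\gamma h(\h p)+\ip{\nabla f(\h x)}{\h p-\h x}+\frac\beta2\|\h p-\h x\|^2\qquad\forall\,\h p\in\X .
\end{equation}
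By Lemma~\ref{lem:prox}, a fixed point is nonzero and satisfies $\ip{\nabla f(\h x)}{\h x}=0$. For any $\beta>0$, \eqref{lin} gives
\begin{equation}\label{yrec}
\h y^{k+1}=(I+Q)^{-1}(\h x^{k+1}+Q\h y^k)\qquad(k\ge1).
\end{equation}
Since $\|(I+Q)^{-1}Q\|<1$, convergence of $\{\h x^k\}$ implies convergence of $\{\h y^k\}$ to the same limit. By \eqref{opt}, that limit is a fixed point.

\subsection{A matching lower bound in all parameters}

We construct instances that have either no fixed point or a single unstable one. To pass from instability to nonconvergence we use a null set argument, in the spirit of \cite{LSJR}. The next lemma adapts it to the multivalued iteration \eqref{admm}.

\begin{lemma}\label{lem:null}
Let $\X=\R^n_+$, let $A$ be invertible, and let $\beta>0$.
\begin{itemize}
\item[(i)] Every sequence generated by \eqref{admm} is bounded.
\item[(ii)] Suppose that $I-Q$ is invertible and $Z\subseteq\R^n$ is a Lebesgue null set. Then the starting points $(\h y^0,\h u^0)$ from which some run has $\h y^k\in Z$ for some $k\ge1$ form a null set.
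\end{itemize}
\end{lemma}

\begin{proof}
Put $\h c=A^\top\h b/\beta$, so that $\h u^k=Q\h y^k-\h c$ for $k\ge1$.

(i) Let $\h s^k=\h y^k+\h u^k$ and $\h q^k=\h y^k-\h u^k$. With the absolute value taken entrywise,
\[
\h s^{k+1}=\h x^{k+1}+\h u^k=\tfrac12(\h s^k+|\h q^k|)+(\h x^{k+1}-\proj_\X\h q^k).
\]
The last term is bounded by Lemma~\ref{lem:prox}(i). For $k\ge1$, $\h q^k$ is an affine function of $\h s^k$ whose linear part $(I-Q)(I+Q)^{-1}$ has norm less than $1$. Hence $\{\h s^k\}$ is bounded, and so is $\{\h w^k\}$.

(ii) Write $(\h x,\h v)=(\h x^{k+1},\h v^{k+1})$ and $\Lambda=\supp\h x$. By Lemma~\ref{lem:prox}(iii), $\h v_\Lambda=\lambda\nabla h(\h x_\Lambda)$. For each $\Lambda$, the pair $(\h x,\h v)$ is therefore an analytic function of the $n$ parameters $(\h x_\Lambda,\h v_{\Lambda^c})$, where $\h x_\Lambda>\h 0$. For $k\ge1$, the identity $\h x+\h v=\h y^k-\h u^k$ and \eqref{yrec} give
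\[
\h y^k=(I-Q)^{-1}(\h x+\h v-\h c),\qquad \h y^{k+1}=(I-Q^2)^{-1}Q\,(Q^{-1}\h x+\h v-\h c).
\]
The Jacobian determinant of $Q^{-1}\h x+\h v$ with respect to the parameters is
\[
\det\big((Q^{-1})_{\Lambda\Lambda}+\lambda\nabla^2h(\h x_\Lambda)\big),
\]
understood as $1$ if $\Lambda=\emptyset$. It is analytic and tends to $\det(Q^{-1})_{\Lambda\Lambda}>0$ as $\|\h x_\Lambda\|\to\infty$, so it is nonzero almost everywhere. Thus the parameters for which $\h y^{k+1}$ lies in a given null set form a null set. The corresponding values of $\h y^k$ are a smooth image of this set, so they also form a null set.

Taking unions over $\Lambda$ and over the number of steps, we see that $Z$ can be reached only if $\h y^1$ lies in a certain null set $Z'$. Finally,
\[
\h y^1=(I+Q)^{-1}(\h x^1+\h u^0+\h c),\qquad \h y^0=\h x^1+\h v^1+\h u^0 .
\]
For each $\Lambda$, the first formula defines a submersion of the $2n$ parameters $(\h x^1_\Lambda,\h v^1_{\Lambda^c},\h u^0)$, so the preimage of $Z'$ is null. The starting point is a smooth function of these parameters, which proves (ii).
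\end{proof}

Rescaling $(A,\h b,\gamma,\beta)$ to $(tA,t\h b,t^2\gamma,t^2\beta)$ leaves \eqref{admm} unchanged. Rescaling $(\h b,\gamma)$ to $(t\h b,t^2\gamma)$ multiplies all trajectories by $t$. The normalization $L=\nu=1$ in the next theorem therefore loses no generality.

\begin{theorem}\label{thm:lower}
Let $\X=\R^n_+$. For every $n\ge3$, $\gamma>0$ and $\chi_0\ge1$, there are an invertible $A\in\R^{n\times n}$ and $\h b\in\R^n$ with $L=\nu=1$ and $\chi\le\chi_0$ that have the following property. Whenever
\begin{equation}\label{small}
0<\beta<\tfrac1{25}\min\{L,\ \sqrt{L\omega},\ \chi_0^2\omega\},
\end{equation}
for almost every $(\h y^0,\h u^0)$, every sequence $\{\h x^k\}$ generated by \eqref{admm} is bounded and does not converge.
\end{theorem}

\begin{proof}
Boundedness follows from Lemma~\ref{lem:null}(i). Here $\omega=\sqrt n\,\gamma$. Define $s>0$ by $s^2=\max\{\sqrt\omega,\chi_0^{-2}\}$, so that $\min\{\sqrt\omega,\chi_0^2\omega\}=\omega/s^2$. We distinguish two cases.

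\medskip\noindent
\emph{Case A: $s^2>1/25$.} Then \eqref{small} implies $\beta<\min\{1,\omega\}$. Take $A=I$ and $\h b=\h 1/\sqrt n$, so that $L=\nu=\chi=1$. Suppose that $\h x$ is a fixed point. If $\h p$ is obtained by permuting the entries of $\h x$, then \eqref{FP} reads $0\le\frac12(\beta-1)\|\h p-\h x\|^2$. So all entries of $\h x$ are equal, and $\ip{\nabla f(\h x)}{\h x}=0$ forces $\h x=\h b$. Now \eqref{FP} with $\h p=\h e_1/\sqrt n$ gives $\gamma(\sqrt n-1)\le\frac\beta2(1-\frac1n)$. That is, $\omega\le\frac\beta2(1+1/\sqrt n)<\beta$, a contradiction. Hence no run converges.

\medskip\noindent
\emph{Case B: $s^2\le1/25$.} Then $\omega\le s^4\le s^2/25$, and \eqref{small} implies
\begin{equation}\label{smallB}
\beta<1,\qquad s^2<\frac{\omega}{25\beta},\qquad \beta<\frac{\omega}{625\beta}.
\end{equation}
Let $N=n-1$ and $\epsilon=\omega/25$, and define the unit vectors
\[
\h x^*=\frac{\h e_1+\dots+\h e_N}{\sqrt N},\qquad \h g=\frac{\h e_1-\h e_2}{\sqrt2},\qquad \bm\delta=\sqrt{1-s^2}\,\h g+s\,\h e_n .
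\]
Take
\[
B=I-(1-\epsilon)\bm\delta\bm\delta^\top,\qquad A=B^{1/2},\qquad \h b=A^{-1}(\h x^*-\h e_n).
\]
Then $L=\nu=1$. Since $\bm\delta\perp\h x^*$, we have $\nabla f(\h x)=B(\h x-\h x^*)+\h e_n$.

The matrix $A$ is block diagonal, with one invertible block on $\{1,2,n\}$ and the identity elsewhere. The three nonzero entries of $\bm\delta$ have modulus at least $s$. For a nonempty proper subset $\Lambda$ of $\{1,2,n\}$, we therefore have $A_\Lambda^\top A_\Lambda\succeq(1-\|\bm\delta_\Lambda\|^2)I\succeq s^2I$. It follows that $\chi\le1/s\le\chi_0$.

\emph{Step 1: the only possible fixed point is $\h x^*$.} Let $\h x$ be a fixed point. By Lemma~\ref{lem:prox}(i),
\[
1=\dist(A^\top\h b,\X^\circ)\le\|B\h x\|+\dist(-\nabla f(\h x),\X^\circ)\le\|\h x\|+\sqrt{2\beta\omega},
\]
so $\|\h x\|\ge\frac12$. On $\X\setminus\{\h 0\}$, we write $\nabla h$ for the gradient of $\ip{\h 1}{\cdot}/\|\cdot\|$. Then $\lambda\nabla h=\tau\h 1-\bm\eta$ at $\h x$ and at $\h x^*$, and $\nabla h(\h x^*)=\h e_n$. Lemma~\ref{lem:prox}(iii) with $\h p=\h x^*$ gives
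\[
\ip{\h x-\h x^*}{B(\h x-\h x^*)}+x_n\le\gamma\ip{\nabla h(\h x)}{\h x^*-\h x}.
\]
We bound the right-hand side in two ways by Lemma~\ref{lem:model}. It equals $\gamma\ip{\nabla h(\h x)}{\h x^*}\le4\omega\le1$, so $x_n^2\le x_n$. It is also at most $12\omega\|\h x-\h x^*\|^2-\gamma x_n$. Hence
\[
\ip{\h x-\h x^*}{(B+\h e_n\h e_n^\top)(\h x-\h x^*)}\le12\omega\|\h x-\h x^*\|^2 .
\]
The nonzero eigenvalues of $\h e_n\h e_n^\top-\bm\delta\bm\delta^\top$ are $\pm\sqrt{1-s^2}$. So the smallest eigenvalue of $B+\h e_n\h e_n^\top$ is at least $1-\sqrt{1-s^2}\ge s^2/2>12\omega$. Therefore $\h x=\h x^*$.

If $\h x^*$ is not a fixed point, we are done. Assume that it is, and put $\varrho=\lambda\sqrt N$. Using $n\ge3$, and \eqref{FP} with $\h p=\h e_1/\sqrt N$, we obtain
\begin{equation}\label{curv}
\frac{4\omega}{5\beta}\le\varrho\le\frac12\Big(1+\frac1{\sqrt N}\Big)<1 .
\end{equation}
In particular $\epsilon<\beta<1$, so $I-Q$ is invertible.

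\emph{Step 2: the fixed point is unstable.} Consider a run with $\h x^k\to\h x^*$. Then $\h y^k\to\h x^*$ and $\h v^k\to-\h e_n/\beta$. If $x_n^k>0$ along a subsequence, Lemma~\ref{lem:prox}(iii) would give $v_n^k\to\lambda>0$ along it. So for large $k$ the support of $\h x^{k+1}$ is $\Lambda=[N]$, and
\[
\h x^{k+1}_\Lambda+\lambda\nabla h(\h x^{k+1}_\Lambda)=\big(\h y^k-\nabla\varphi(\h y^k)\big)_\Lambda .
\]
The Jacobian of the left-hand side at $\h x^*_\Lambda$ is $M=I-\varrho\big(I-\h x^*_\Lambda(\h x^*_\Lambda)^\top\big)$, which is invertible by \eqref{curv}. By the inverse function theorem and \eqref{yrec}, $\h y^{k+1}=T(\h y^k)$ for large $k$. Here $T$ is a smooth map near $\h x^*$ that does not depend on the run and satisfies $T(\h x^*)=\h x^*$. Its Jacobian at $\h x^*$ is
\[
J=(I+Q)^{-1}\big(Q+P(I-Q)\big),\qquad P=\begin{pmatrix}M^{-1}&\h 0\\ \h 0^\top&0\end{pmatrix}.
\]
The plane with orthonormal basis $(\h g,\h e_n)$ is invariant under $Q$ and $P$. Denote restrictions to it by a hat. Then $\hat P=\operatorname{diag}(1/(1-\varrho),0)$, the eigenvalues of $\hat Q$ are $1/\beta$ and $\epsilon/\beta$, and $\hat Q_{22}\ge(1-s^2)/\beta$. Consequently
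\[
\det\hat J=\frac{\hat Q_{22}-\varrho\det\hat Q}{(1-\varrho)\det(I+\hat Q)}
\ge\frac{1-s^2-\epsilon/\beta}{(1-\varrho)(1+\beta)(1+\epsilon/\beta)}
\ge\frac{1-s^2-\beta-2\epsilon/\beta}{1-\varrho}.
\]
By \eqref{smallB} and \eqref{curv}, $s^2+\beta+2\epsilon/\beta<4\omega/(25\beta)<\varrho$. So $\det\hat J>1$, and $J$ has an eigenvalue of modulus greater than $1$.

\emph{Step 3: almost no run converges.} Split $\R^n=W_+\oplus W_-$ into the $J$-invariant subspaces belonging to the eigenvalues of modulus $>1$ and $\le1$. Choose norms $|\cdot|$ on them and numbers $\alpha_+>\alpha_->1$ such that $|J\h p|\ge\alpha_+|\h p|$ on $W_+$ and $|J\h p|\le\alpha_-|\h p|$ on $W_-$. Equip $\R^n$ with the maximum of the two norms. On a small ball $U$ around $\h x^*$, the map $T-J$ has Lipschitz constant less than $(\alpha_+-\alpha_-)/2$.

Suppose that two $T$-orbits stay in $U$ and their difference $\h p_++\h p_-$ satisfies $|\h p_+|>|\h p_-|$. Then this inequality persists, and $|\h p_+|$ grows at each step by a factor of at least $(\alpha_++\alpha_-)/2>1$. This is impossible. Thus the set $Z$ of points whose orbits stay in $U$ is a Lipschitz graph over a subset of the proper subspace $W_-$, and so it is null. Every convergent run has $\h y^k\in Z$ for large $k$. Lemma~\ref{lem:null}(ii) completes the proof.
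\end{proof}

\begin{remark}
The argument of Case A works for both choices of $\X$. For $\omega\ge1$ it shows that no run converges for any $\beta<L$. So the coefficient $1$ of the first term in \eqref{threshold} is exact.
\end{remark}

\subsection{A lower bound for each data set}

Theorem~\ref{thm:lower} is a worst-case statement. The linear dependence on $\gamma$ is also necessary for each individual data set, unless it is fitted optimally by a single column.

\begin{theorem}\label{thm:every}
Let $\X=\R^n_+$ or $\R^n$. Suppose that every minimizer of $f$ over $\X$ has at least two nonzero entries. Then there is $c>0$, depending only on $(A,\h b,\X)$, such that no sequence $\{\h x^k\}$ generated by \eqref{admm} converges when $0<\gamma\le c$ and $0<\beta\le c\gamma$.
\end{theorem}

\begin{proof}
Otherwise there are fixed points $\h x_j$ for parameters with $\gamma_j\to0$ and $\beta_j/\gamma_j\to0$.

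We first show that $\{\h x_j\}$ is bounded. If not, we pass to a subsequence along which $t_j=\|\h x_j\|\to\infty$ and the sign vector $\bm\sigma$ and support $\Lambda$ are constant. We identify vectors supported on $\Lambda$ with their restrictions, and put
\[
\hat{\h x}=A_\Lambda^\dagger\h b,\qquad \bm\zeta_j=\frac{\bm\sigma}{t_j}-\frac{h(\h x_j)}{t_j^2}\h x_j .
\]
Then $\|\bm\zeta_j\|=O(1/t_j)$ and $\ip{\bm\zeta_j}{\h x_j}=0$. Lemma~\ref{lem:prox}(iii) gives $A_\Lambda^\top A_\Lambda(\h x_j-\hat{\h x})=-\gamma_j\bm\zeta_j$. So the projection of $\h x_j-\hat{\h x}$ onto the range of $A_\Lambda^\top$ is $O(\gamma_j/t_j)$. Since $\hat{\h x}$ lies in this range, $\ip{\h x_j}{\hat{\h x}}\to\|\hat{\h x}\|^2$. Moreover,
\[
\gamma_j\ip{\bm\zeta_j}{\hat{\h x}}=\|A_\Lambda(\h x_j-\hat{\h x})\|^2=O(\gamma_j^2/t_j^2),
\qquad\text{so}\qquad
t_j\ip{\bm\sigma}{\hat{\h x}}-h(\h x_j)\ip{\h x_j}{\hat{\h x}}\to0 .
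\]
As $1\le h\le\sqrt n$, this forces first $\ip{\bm\sigma}{\hat{\h x}}=0$ and then $\hat{\h x}=\h 0$. Hence $A\h x_j\to\h 0$. Lemma~\ref{lem:prox}(iii) also gives $\dist(-\nabla f(\h x_j),\X^\circ)=O(\gamma_j/t_j)$. In the limit $A^\top\h b\in\X^\circ$, so $\h 0$ minimizes $f$ over $\X$, a contradiction.

We may therefore assume that $\h x_j\to\bar{\h x}$. Taking $\h p=\h 0$ in \eqref{FP} gives
\[
h(\h x_j)-1\le\frac{\beta_j}{2\gamma_j}\|\h x_j\|^2\to0 .
\]
By lower semicontinuity $h(\bar{\h x})=1$, so $\bar{\h x}$ has at most one nonzero entry. Letting $j\to\infty$ in \eqref{FP} gives $\ip{\nabla f(\bar{\h x})}{\h p-\bar{\h x}}\ge0$ for all $\h p\in\X$. Thus $\bar{\h x}$ minimizes $f$ over $\X$, contrary to the hypothesis.
\end{proof}

\section{Conclusions}\label{sec:end}

We have shown that the conclusion of the global convergence theorem of Tao and Zhang holds for the unchanged algorithm whenever $\beta>\min\{L,\sqrt{C_0L\omega},C_0\chi^2\omega\}$. One bounded subsequence suffices, and the analysis also covers arbitrary signals and the constrained model. For nonnegative signals the threshold is optimal up to an absolute constant. For each data set covered by Theorem~\ref{thm:every}, it has exact order $\gamma$ as $\gamma\to0$.

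We have not optimized $C_0$, and $\chi$ can be large and hard to compute, so we do not claim that \eqref{threshold} certifies the particular penalties used in \cite{TZ}. Its first two terms require only $\|A\|$, $A^\top\h b$, $n$ and $\gamma$. The instances in Theorem~\ref{thm:lower} are square, and those of Case B use the nonnegativity constraint. Whether the same lower bound holds for $\X=\R^n$ remains open.

\end{document}
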